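# Saturation Classes of Normalized Smoothers in Spherical–Spherical Regression

Claude

*Autonomous unpublished manuscript*

A regression map from $\mathbb S^{d-1}$ to $\mathbb S^{q-1}$ can be estimated by smoothing each coordinate of the response and rescaling the fit to unit length. We ask which maps this estimator recovers faster than its standard rate $n^{-4/(d+3)}$, and by how much. We assume a smooth map, a smooth positive design density, and responses with constant mean resultant length. Under uniform design, in all dimensions, the integrated risk of the local constant and local linear fits has only three possible rates. They are $n^{-4/(d+3)}$ for maps that are not harmonic, $n^{-1}$ for eigenmaps, and $n^{-8/(d+7)}$ for all other harmonic maps. Further rates are excluded by a rigidity theorem: a smooth infinity-harmonic map on a closed connected manifold of nonnegative sectional curvature has constant energy density. For $d=q=3$ we find the rate of the local linear fit for every map and every such design. It is $n^{-2/3}$ in general, $n^{-4/5}$ for nonconstant rational maps that are not rigid, $n^{-6/7}$ for rigid maps under nonuniform design, and $n^{-1}$ for rigid maps under uniform design and for constants. Rates refer to a fixed map and the best diverging smoothing parameter, except that $n^{-1}$ uses a fixed one. A single data-driven rule attains all of them.

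KEY WORDS: Eigenmap; Harmonic map; Local smoothing; Möbius transformation; Rotation model; Spherical kernels.

## 1. INTRODUCTION

Pairs of directions are observed when tectonic plates are matched, when sensors are calibrated, and when the orientation of a field is recorded over the Earth. Two parametric models for such data are well established. In that of Chang (1986) the mean response is a rotation of the predictor. In that of Downs (2003), for the ordinary sphere, it is a Möbius transformation of the predictor.

Di Marzio, Panzera, and Taylor (2014) introduced a nonparametric alternative. They fit a local constant or local linear smoother to each coordinate of the response, and divide the resulting vector by its length. Their analysis gives a bias proportional to the Laplacian of the regression map, and the rate $n^{-4/(d+3)}$. Lin et al. (2017) studied projected smoothers for general manifold responses and Euclidean predictors. Intrinsic counterparts were developed by Petersen and Müller (2019) and Im and Jeon (2026).

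For a real response on the sphere, the standard rate of the local linear fit cannot be improved at any nonconstant function, because only constants have zero Laplacian. The same is true of the vector fit before it is rescaled. Rescaling, however, removes the part of the bias that is parallel to the target, and that part may be all of the leading term. This suggests a saturation problem, in the sense of approximation theory. Which maps are estimated faster than the standard rate, and which rates can occur?

In this article we solve the problem for smooth maps and constant mean resultant length, under uniform design in all dimensions and, for the local linear fit, under any smooth positive design on the ordinary sphere. The two parametric models emerge from the answer. Among smooth maps of degree one of the ordinary sphere, the local linear fit beats $n^{-2/3}$ exactly at those of Downs, and beats $n^{-4/5}$ exactly at those of Chang. Under uniform design it estimates a rotation at the parametric rate.

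The first step of the argument is known in substance. Lin et al. (2017) passed the Euclidean bias through the differential of the projection. The link between local averaging and harmonic maps underlies the equilibrium maps of Jost (1994) and the convolve-and-normalize scheme of Ruuth et al. (2001). Steinke, Hein, and Schölkopf (2010) used harmonic and related energies as regression penalties. Our contribution concerns what happens after the first term vanishes: we compute the next terms and determine when they vanish too. We are not aware of an earlier classification of this kind. A related effect in geometry was found by Lamm, Malchiodi, and Micallef (2020), who showed that a perturbation of the Dirichlet energy singles out the rotations among Möbius maps.

Under uniform design, the second bias term is the infinity-Laplacian of Ou, Troutman, and Wilhelm (2012). We prove that on a closed connected manifold of nonnegative sectional curvature it vanishes only for maps of constant energy density. Ou and Wilhelm (2007) proved this for horizontally homothetic submersions. Our result needs no assumption on rank or conformality, which is essential here because the regression map is arbitrary.

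Section 2 fixes the model and the notation. Section 3 expands the risk and the bias. Section 4 treats uniform design and contains the rigidity theorem, while Section 5 treats general designs. Section 6 deals with the choice of the smoothing parameter. Proofs are collected in the Appendix.

## 2. PRELIMINARIES

Let $d,q\ge2$ and put $D:=d-1$. Integrals over $\mathbb S^{d-1}$ are with respect to surface measure, and "smooth" means $C^\infty$. We observe independent copies $(X_i,Y_i)$, $i=1,\dots,n$, of a vector $(X,Y)$ in $\mathbb S^{d-1}\times\mathbb S^{q-1}$. The following conditions are assumed throughout.

(A1) $E[Y\mid X=x]=\rho\,m(x)$, where $\rho\in(0,1)$ is constant and $m:\mathbb S^{d-1}\to\mathbb S^{q-1}$ is smooth. With $P_x:=I-m(x)m(x)'$, the function $\sigma^2(x):=E[\|P_xY\|^2\mid X=x]$ is continuous and positive.

(A2) The design density $f$ is smooth and positive.

(A3) The kernel $K_\kappa(x'y)$ is a density in $y$ proportional to $L(\kappa(1-x'y))$. Here $L$ is nonincreasing, is not almost everywhere zero, and satisfies $0\le L(s)\le Ce^{-cs}$ for some $c,C>0$.

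Von Mises–Fisher errors with constant concentration satisfy (A1). The choice $L(s)=e^{-s}$ gives the Langevin kernel.

**Remark 2.1.** The factor $\rho$ cannot be dropped. If $Y=m(X)+\epsilon$ with $\|Y\|=\|m(X)\|=1$ and $E[\epsilon\mid X]=0$, then $E\|\epsilon\|^2=0$. We therefore use (A1) in place of the additive model of Di Marzio, Panzera, and Taylor (2014, sec. 5). The estimators are unchanged.

Given $x$, write $X_i=x\cos\theta_i+\xi_i\sin\theta_i$, with $\xi_i$ a unit vector orthogonal to $x$. Regard $u_i:=\theta_i\xi_i$ as a vector of $\mathbb R^D$ by choosing an orthonormal basis of the tangent space. The estimator $\hat m(x)$ is $\hat\beta_0/\|\hat\beta_0\|$, where $(\hat\beta_0,\hat\beta_1)$ minimizes

$$\sum_{i=1}^nK_\kappa(\cos\theta_i)\,\|Y_i-\beta_0-\beta_1u_i\|^2. \tag{1}$$

For the local constant fit ($p=0$) we set $\beta_1=0$. For the local linear fit ($p=1$), $\beta_1$ is a free $q\times D$ matrix. If the minimizer is not unique, or $\hat\beta_0=0$, then $\hat m(x)$ is a fixed unit vector. We measure accuracy by the unconditional risk

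$$R_n(\kappa):=E\int\|\hat m-m\|^2f .$$

Set $b_j:=\int K_\kappa(x'y)\theta^j\,dy$, where $\theta$ is the angle between $x$ and $y$, and $\nu_0:=\int K_\kappa^2(x'y)\,dy$. Substituting $\theta=s\kappa^{-1/2}$ shows that, as $\kappa\to\infty$, $\kappa^{-D/2}\nu_0$ has a positive limit. It also shows that $\kappa^{j/2}b_j$ tends to the $j$th moment of the density proportional to $L(s^2/2)s^{D-1}$. By the strict Cauchy–Schwarz inequality, $\kappa^3(b_6-b_4^2/b_2)$ has a positive limit as well.

We write $\nabla$, $\nabla^2$ and $\Delta$ for the gradient, Hessian and Laplacian on the sphere, applied to $m$ coordinatewise, and $dm$ for the differential of $m$. The *energy density*, *second fundamental form* and *tension field* of $m$ are

$$e:=\sum_{a=1}^q\|\nabla m_a\|^2,\qquad H:=P_x\nabla^2m,\qquad \tau:=\operatorname{tr}H=\Delta m+em .$$

The last equality follows from $\|m\|=1$. Three nested classes of maps will appear.

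- The map $m$ is *harmonic* if $\tau\equiv0$ (Eells and Sampson 1964).
- It is an *eigenmap* if it is harmonic and $e$ is constant. Equivalently, its coordinates are spherical harmonics of one common degree.
- It is *totally geodesic* if $H\equiv0$.

In the last case $dm'dm$ is parallel, so $\|dm(u)\|^2=(e/D)\|u\|^2$ with $e$ constant. For $d=2$ such a map runs along a great circle at constant speed. For $d\ge3$ the Gauss equation forces $e\in\{0,D\}$. Hence $m$ is constant or *rigid*, meaning that $m(x)=Ax$ with $A'A=I$.

## 3. RISK AND BIAS

### 3.1 Integrated Risk

Let $M_\kappa(x)$ be the value of $\beta_0$ that minimizes the expectation of (1), and put

$$B_\kappa(x):=\rho^{-1}P_xM_\kappa(x).$$

This is the part of the smoothing bias that survives normalization.

**Definition 3.1.** For a given design and fit, $m$ has *order* $r<\infty$ if $\kappa^rB_\kappa$ converges uniformly, as $\kappa\to\infty$, to a function that is not identically zero. It has *order* $\infty$ if $B_\kappa\equiv0$ for all large $\kappa$.

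**Theorem 3.1.** Let $p\in\{0,1\}$.

(a) If $\kappa\to\infty$ and $\kappa^{D/2}/n\to0$, then

$$R_n(\kappa)=\{1+o(1)\}\left\{\int\|B_\kappa\|^2f+\frac{\nu_0}{n\rho^2}\int\sigma^2\right\}.$$

In particular, if $m$ has order $r<\infty$, the best rate over such sequences is exactly $n^{-4r/(4r+d-1)}$, and it is attained for $\kappa\asymp n^{2/(4r+d-1)}$.

(b) If $m$ has order $\infty$, then $nR_n(\kappa)$ has a finite positive limit for every sufficiently large fixed $\kappa$.

*Proof.* See the Appendix. □

From now on, the *rate* of $m$ means the one that Theorem 3.1 attaches to its order. It describes these estimators at a fixed map, and is not a minimax rate.

### 3.2 Higher Order Bias

The design enters the expansion through

$$S:=f\,\nabla^2(1/f),\qquad \zeta:=\nabla\Delta F+\left\{\tfrac23(D-1)-2\|\nabla F\|^2\right\}\nabla F,\qquad F:=\log f .$$

We write $S:H$ for the vector $\sum_{i,j}S_{ij}H_{ij}$.

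**Theorem 3.2.** Let $p=1$, or let $p=0$ and $f$ be uniform. The following hold uniformly in $x$ as $\kappa\to\infty$.

(a) For every $m$,

$$B_\kappa=\frac{b_2}{2D}\,\tau+O(\kappa^{-2}).$$

(b) If $m$ is harmonic,

$$B_\kappa=-\frac{b_4}{4D(D+2)}\left\{dm(\nabla e)+2\,S:H\right\}+O(\kappa^{-3}).$$

(c) If $m$ is totally geodesic,

$$B_\kappa=-\frac{(b_6-b_4^2/b_2)\,e}{12D^2(D+2)}\,dm(\zeta)+O(\kappa^{-4}).$$

*Proof.* See the Appendix. □

For the Langevin kernel the three leading terms are asymptotic to

$$\frac{\tau}{2\kappa},\qquad-\frac{dm(\nabla e)+2\,S:H}{4\kappa^2},\qquad-\frac{e\,dm(\zeta)}{6D\kappa^3}.$$

**Remark 3.1.** Theorem 5.2 of Di Marzio, Panzera, and Taylor (2014) has $\Delta m=\tau-em$ where part (a) has $\tau$. The extra term $-em$ vanishes identically only for constant maps. It belongs to the fit before rescaling, and rescaling removes it. All the improvements below come from this step.

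## 4. UNIFORM DESIGN

### 4.1 A Rigidity Result

Under uniform design $S=0$, so the second bias term is a multiple of $dm(\nabla e)$. Maps for which this vector vanishes are called *infinity-harmonic*. The equation only requires $\nabla e$ to lie in the kernel of $dm$, and locally it does not force $e$ to be constant. For example, the longitude on the ordinary sphere, seen as a map to the circle, is harmonic and infinity-harmonic away from the poles, with unbounded energy density. If such maps existed globally, they could generate further rates. The next result shows that they do not.

**Theorem 4.1.** Let $\mathcal M$ be a closed connected Riemannian manifold with nonnegative sectional curvature. Let $m:\mathcal M\to\mathbb R^q$ be of class $C^4$, and put $e=\sum_a\|\nabla m_a\|^2$. If $dm(\nabla e)\equiv0$, then $e$ is constant.

*Proof.* See the Appendix. □

By isometric embedding, $\mathbb R^q$ may be replaced by any Riemannian manifold.

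### 4.2 The Three Rates

**Theorem 4.2.** Let $f$ be uniform and $p\in\{0,1\}$. For all $d,q\ge2$, the map $m$ has

(i) order 1, and rate $n^{-4/(d+3)}$, if it is not harmonic;

(ii) order 2, and rate $n^{-8/(d+7)}$, if it is harmonic but not an eigenmap;

(iii) order $\infty$, and rate $n^{-1}$, if it is an eigenmap.

*Proof.* See the Appendix. □

Thus, once two terms of the bias vanish, the whole bias vanishes. The classification does not depend on the kernel.

Class (iii) contains the rigid maps, the Hopf map $\mathbb S^3\to\mathbb S^2$ and the Veronese map $\mathbb S^2\to\mathbb S^4$. In particular, it covers the rotation experiment in Section 8 of Di Marzio, Panzera, and Taylor (2014), where the smoothers can therefore converge at the parametric rate. Class (ii) contains all nonrigid Möbius maps of $\mathbb S^2$, and is empty for $d=2$. If $q=2$ and $d\ge3$, as for wind directions, a harmonic map lifts to a harmonic function and is constant. No other map is then estimated faster than the standard rate.

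### 4.3 Fixed Smoothing

For the Langevin kernel, eigenmaps can also be characterized without letting $\kappa$ grow.

**Theorem 4.3.** Let $f$ be uniform, let $p\in\{0,1\}$, and use the Langevin kernel. If $m$ is an eigenmap, then $R_n(\kappa)=O(n^{-1})$ for every fixed $\kappa>0$. Otherwise, $\liminf_nR_n(\kappa)>0$ for all but finitely many $\kappa>0$.

*Proof.* See the Appendix. □

## 5. GENERAL DESIGN

### 5.1 Spheres of Any Dimension

The leading bias of the local linear fit does not involve $f$, so the gain at harmonic maps persists under every design. The later terms do involve $f$.

**Theorem 5.1.** Let $p=1$.

(i) Under each design, $m$ has order 1 if it is not harmonic. If it is harmonic, the risk is $O(n^{-8/(d+7)})$ for $\kappa\asymp n^{2/(d+7)}$.

(ii) $B_\kappa=o(\kappa^{-2})$ holds under every design if and only if $m$ is totally geodesic.

(iii) A nonconstant totally geodesic map has order 3, and rate $n^{-12/(d+11)}$, under every nonuniform design.

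(iv) A constant map has order $\infty$ under every design.

*Proof.* See the Appendix. □

Part (iii) has no exceptional designs: a rotation is estimated at the parametric rate if and only if the design is uniform. For $d=2$, harmonic maps are totally geodesic, so Theorems 4.2 and 5.1 cover all cases.

### 5.2 The Ordinary Sphere

Call a map of $\mathbb S^2$ to itself *rational* if, in stereographic coordinates, it is a rational function of $z$ or of $\bar z$. These are exactly the harmonic self-maps of $\mathbb S^2$ (Eells and Wood 1976). Those of degree one are the Möbius maps.

Theorem 5.1 leaves open whether, for a given rational map, some special design could cancel the second bias term. This never happens unless the map is rigid or constant.

**Theorem 5.2.** Let $d=q=3$ and $p=1$, and let $m$ be nonconstant. Then its order and rate are as follows.

| Regression map | Design | Order | Best $\kappa$ | Rate |
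|---|---|---|---|---|
| Not rational | Any | 1 | $n^{1/3}$ | $n^{-2/3}$ |
| Rational, not rigid | Any | 2 | $n^{1/5}$ | $n^{-4/5}$ |
| Rigid | Nonuniform | 3 | $n^{1/7}$ | $n^{-6/7}$ |
| Rigid | Uniform | $\infty$ | Fixed | $n^{-1}$ |

*Proof.* See the Appendix. □

**Remark 5.1.** We do not classify three situations. The first is a nonuniform design with $d\ge3$ and $(d,q)\ne(3,3)$, for harmonic maps that are not totally geodesic. There we have only Theorem 5.1. The second is the local constant fit under nonuniform design, where $\tau$ in the leading term becomes $\tau+2\,dm(\nabla\log f)$, so that even a rotation has order 1. The third is a nonconstant $\rho$, which similarly adds $2\,dm(\nabla\log\rho)$.

## 6. DATA-DRIVEN SMOOTHING

The best $\kappa$ depends on the unknown class of $m$, but sample splitting adapts to it. Suppose that $2n$ observations are available. Let $\hat m_j$ be the estimator computed from the first $n$ with $\kappa=2^j$, for integers $0\le j\le\log_2n$. Let $\hat\jmath$ minimize

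$$\sum_{i=n+1}^{2n}\|Y_i-\hat m_j(X_i)\|^2+j .$$

The small penalty $j$ avoids a logarithmic loss at the parametric rate.

**Theorem 6.1.** For $p\in\{0,1\}$ there is a constant $C_\rho$, depending only on $\rho$, such that

$$E\int\|\hat m_{\hat\jmath}-m\|^2f\le2\min_j\left\{R_n(2^j)+\frac{j}{n\rho}\right\}+\frac{C_\rho}{n}.$$

Consequently, $\hat m_{\hat\jmath}$ attains each rate in Theorems 4.2, 5.1 and 5.2, under the assumptions of the theorem concerned.

*Proof.* See the Appendix. □

The argument is a standard one for hold-out selection; see Györfi et al. (2002, chap. 7).

## APPENDIX

*Proof of Theorem 3.1.* Fix $x$, and put $K_i=K_\kappa(\cos\theta_i)$ and $v_i=\kappa^{1/2}u_i$. Let $z_i=1$ if $p=0$ and $z_i=(1,v_i')'$ if $p=1$, and let $\iota$ be the first coordinate vector of the same length. Define

$$\hat\Gamma=\frac1n\sum_iK_iz_iz_i',\qquad\hat\Theta=\frac1n\sum_iK_iz_iY_i',$$

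with expectations $\Gamma$ and $\Theta$. Rescaling the regressors does not change the intercept, so $M_\kappa=\Theta'\Gamma^{-1}\iota$. Wherever the right-hand side is defined,

$$\hat m=\Psi(\hat\Gamma,\hat\Theta),\qquad\text{with}\quad\Psi(\Gamma,\Theta):=\frac{\Theta'\Gamma^{-1}\iota}{\|\Theta'\Gamma^{-1}\iota\|}.$$

Put $m_\kappa=M_\kappa/\|M_\kappa\|$. Uniformly in $x$ as $\kappa\to\infty$,

$$\Gamma=f(x)\operatorname{diag}\left(1,\frac{\kappa b_2}{D}I\right)+o(1),\qquad\Theta=\rho f(x)\,\iota\,m(x)'+o(1), \tag{A.1}$$

where the second block of $\Gamma$ is absent if $p=0$. Hence there is a $\delta>0$ such that, for large $\kappa$, $\Psi$ has uniformly bounded first and second derivatives within distance $\delta$ of $(\Gamma,\Theta)$. Also $M_\kappa\to\rho m$ uniformly, which gives

$$\|m_\kappa-m\|=\{1+o(1)\}\|B_\kappa\|. \tag{A.2}$$

Let $\Xi=(\hat\Gamma-\Gamma,\hat\Theta-\Theta)$ and $N=n\kappa^{-D/2}$. By (A3), $K_i\le C\kappa^{D/2}\exp(-c\|v_i\|^2)$ for suitable constants. So the entries of $K_iz_iz_i'$ and $K_iz_iY_i'$, and also their second moments, are $O(\kappa^{D/2})$. The formula for the fourth moment of a centered mean gives

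$$E\|\Xi\|^4\le C(N^{-2}+N^{-3}).$$

The linear term in the Taylor expansion of $\Psi$ is

$$\Lambda=\frac{I-m_\kappa m_\kappa'}{\|M_\kappa\|}\cdot\frac1n\sum_iK_i\,(\iota'\Gamma^{-1}z_i)\,(Y_i-\Theta'\Gamma^{-1}z_i),$$

and it has mean zero. We have

$$\|\hat m-m_\kappa-\Lambda\|\le C\|\Xi\|^2$$

for every sample. For $\|\Xi\|\le\delta$ this is Taylor's theorem. For $\|\Xi\|>\delta$ it holds because the left-hand side is at most $2+C\|\Xi\|$. Minkowski's inequality and $E\Lambda=0$ now yield

$$R_n(\kappa)^{1/2}=\left\{\int\|m_\kappa-m\|^2f+\int E\|\Lambda\|^2f\right\}^{1/2}+O(N^{-1}). \tag{A.3}$$

By (A.1), the $i$th summand of $n\Lambda$ equals

$$\frac{K_i}{\rho f(x)}\left\{P_xY_i+o(1)(1+\|v_i\|^2)\right\},$$

with a nonrandom uniform bound on the $o(1)$ term. Continuity of $f$, $\sigma^2$ and $P_x$ then gives, uniformly in $x$,

$$nE\|\Lambda\|^2=\{1+o(1)\}\frac{\nu_0\,\sigma^2(x)}{\rho^2f(x)}. \tag{A.4}$$

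The square root in (A.3) is therefore at least $cN^{-1/2}$, and the remainder is negligible. Together with (A.2) and (A.4), this proves the expansion in (a). For order $r<\infty$ it gives $R_n(\kappa)\asymp\kappa^{-2r}+\kappa^{D/2}/n$, whence the rate.

For (b), take $\kappa$ large and fixed. Then $m_\kappa=m$ by (A.2), the remainder in (A.3) is $O(n^{-1})$, and $nE\|\Lambda\|^2$ does not depend on $n$. It is positive by (A.4). □

*Proof of Theorem 3.2.* Fix $x$ and put $t=1/\kappa$. Parametrize the sphere by

$$y(u)=x\cos\|u\|+u\,\frac{\sin\|u\|}{\|u\|},\qquad\|u\|<\pi .$$

Let $\langle\cdot\rangle$ denote expectation over $u$ when $y(u)$ has density $K_\kappa(x'y)$. This law is rotationally symmetric. With $\varepsilon:=t^{1/2}+\|u\|$ we have $\langle\varepsilon^j\rangle=O(t^{j/2})$. All remainders below are uniform in $x$ and $u$.

*Step 1: the equivalent weight.* Put $\varphi(u)=f(y(u))/f(x)$ and $G(u)=P_xm(y(u))$. The normal equations for $p=1$ give

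$$B_\kappa(x)=\langle wG\rangle,\qquad w(u)=(\alpha+\beta'u)\varphi(u),$$

where $\alpha$ and $\beta$ are determined by $\langle w\rangle=1$ and $\langle wu\rangle=0$. Under uniform design $w\equiv1$, which is also the weight for $p=0$. So it suffices to treat $p=1$.

Let $\varphi_j$ be the Taylor term of degree $j$ of $\varphi$. Then $\varphi_1=a'u$ and $\varphi_2=u'\Phi u/2$, with $a=\nabla F$ and $\Phi=\nabla^2f/f$. We have

$$\langle\varphi\rangle=1+O(t),\qquad\langle\varphi u\rangle=\frac{b_2}Da+O(t^2),\qquad\langle\varphi uu'\rangle=\frac{b_2}DI+O(t^2).$$

Hence $\alpha=1+O(t)$ and $\beta=-a+O(t)$. Since $S=2aa'-\Phi$, the even and odd parts of $w$ are

$$w_+=\alpha-\tfrac12u'Su+O(\varepsilon^4),\qquad w_-=\gamma'u+\psi(u)+O(\varepsilon^5), \tag{A.5}$$

where $\gamma=\alpha a+\beta=O(t)$ and $\psi=\varphi_3-(a'u)\varphi_2$ is a cubic form.

*Step 2: parts (a) and (b).* Write $G=dm(u)+G_++G_-$. Here $G_+=\frac12H(u,u)+O(\|u\|^4)$ is even and $G_-=O(\|u\|^3)$ is odd. As $\langle wu\rangle=0$,

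$$B_\kappa=\langle w_+G_+\rangle+\langle w_-G_-\rangle . \tag{A.6}$$

The last term is $O(t^3)$. Rotational symmetry gives

$$\langle H(u,u)\rangle=\frac{b_2}D\tau,\qquad\langle(u'Su)H(u,u)\rangle=\frac{b_4}{D(D+2)}\{(\operatorname{tr}S)\tau+2\,S:H\}.$$

Therefore

$$B_\kappa=\langle G\rangle-\frac{b_4}{2D(D+2)}\,S:H+O(t^2\|\tau\|+t^3). \tag{A.7}$$

To expand $\langle G\rangle$ we use the classical formula for spherical means (see Gray and Willmore 1982), which we rederive. For a smooth function $g$, let $\bar g(\theta)=g(x)+g_2\theta^2+g_4\theta^4+O(\theta^6)$ be its mean over the points at angle $\theta$ from $x$. Averaging commutes with $\Delta$, and

$$\Delta\bar g=\bar g''+(D-1)\cot\theta\,\bar g'=2Dg_2+\{4(D+2)g_4-\tfrac23(D-1)g_2\}\theta^2+O(\theta^4).$$

Thus

$$g_2=\frac{\Delta g}{2D},\qquad g_4=\frac{\Delta^2g+\frac23(D-1)\Delta g}{8D(D+2)}.$$

Applying this to the coordinates of $m$ gives

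$$\langle G\rangle=\frac{b_2}{2D}\tau+\frac{b_4}{8D(D+2)}\left\{P_x\Delta^2m+\tfrac23(D-1)\tau\right\}+O(t^3).$$

With (A.7), this proves (a). If $\tau\equiv0$, then $\Delta m=-em$, so

$$\Delta^2m=(e^2-\Delta e)m-2\,dm(\nabla e).$$

Hence $P_x\Delta^2m=-2\,dm(\nabla e)$, and (b) follows.

*Step 3: part (c).* Now $m$ maps geodesics to geodesics and multiplies speeds by $\lambda=(e/D)^{1/2}$. We may assume $\lambda>0$, since otherwise $G\equiv0$. Then

$$G(u)=dm(u)\frac{\sin(\lambda\|u\|)}{\lambda\|u\|},\qquad G_+=0,\qquad G_-=-\frac{\lambda^2}6\|u\|^2dm(u)+O(\|u\|^5).$$

Let $\bar\psi$ be the average of $\psi(\xi)\xi$ over unit vectors $\xi$. The condition $\langle w_-u\rangle=0$ and (A.5) give $\gamma b_2/D+b_4\bar\psi=O(t^3)$. By (A.6),

$$B_\kappa=-\frac{\lambda^2}6\,dm\left(\frac{b_4}D\gamma+b_6\bar\psi\right)+O(t^4)=-\frac{\lambda^2}6\left(b_6-\frac{b_4^2}{b_2}\right)dm(\bar\psi)+O(t^4).$$

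For a cubic form, $\bar\psi=\nabla_u\Delta_u\psi/\{2D(D+2)\}$, where the derivatives are Euclidean. It remains to show that $\nabla_u\Delta_u\psi=\zeta$.

We have $\varphi_3=\nabla^3f(u,u,u)/(6f)$. So the $l$th entry of $f\,\nabla_u\Delta_u\varphi_3$ is

$$\frac13\sum_i(\nabla_l\nabla_i\nabla_if+\nabla_i\nabla_l\nabla_if+\nabla_i\nabla_i\nabla_lf).$$

The sphere has Ricci curvature $D-1$, so each of the last two sums equals $\nabla_l\Delta f+(D-1)\nabla_lf$. Hence

$$\nabla_u\Delta_u\varphi_3=\frac{\nabla\Delta f}f+\frac23(D-1)a=\nabla\operatorname{tr}\Phi+(\operatorname{tr}\Phi)a+\frac23(D-1)a .$$

Also $\nabla_u\Delta_u\{(a'u)\varphi_2\}=2\Phi a+(\operatorname{tr}\Phi)a$. Subtracting, and inserting $\Phi=\nabla^2F+aa'$, gives

$$\nabla_u\Delta_u\psi=\nabla\operatorname{tr}\Phi-2\Phi a+\tfrac23(D-1)a=\zeta .\qquad\square$$

*Proof of Theorem 4.1.* Put $Z_a=\nabla m_a$, $V=\nabla e$ and $Q=\|V\|^2/2$. Let $\mathsf E$ be the Hessian of $e$, viewed as a symmetric operator. The hypothesis says that $\langle Z_a,V\rangle=0$ for each $a$, where brackets now denote the metric. Taking the gradient, and using the symmetry of Hessians,

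$$\nabla_VZ_a=-\mathsf EZ_a . \tag{A.8}$$

Since $2Q=V(e)=2\sum_a\langle\nabla_VZ_a,Z_a\rangle$, it follows that

$$Q=-\sum_a\langle\mathsf EZ_a,Z_a\rangle . \tag{A.9}$$

Differentiate (A.9) along $V$ and use (A.8) again:

$$V(Q)=-\sum_a\langle(\nabla_V\mathsf E)Z_a,Z_a\rangle+2\sum_a\|\mathsf EZ_a\|^2 . \tag{A.10}$$

On the other hand, $\nabla Q=\mathsf EV$, and the Ricci identity reads $(\nabla_Z\mathsf E)V=(\nabla_V\mathsf E)Z+\mathrm{Rm}(Z,V)V$, where $\mathrm{Rm}$ is the curvature tensor. So, for every vector $Z$,

$$\nabla^2Q(Z,Z)=\|\mathsf EZ\|^2+\langle(\nabla_V\mathsf E)Z,Z\rangle+\langle\mathrm{Rm}(Z,V)V,Z\rangle .$$

Sum this over $Z=Z_a$ and add (A.10). The third derivatives of $e$ cancel, leaving

$$\sum_a\nabla^2Q(Z_a,Z_a)+V(Q)=3\sum_a\|\mathsf EZ_a\|^2+\sum_a\langle\mathrm{Rm}(Z_a,V)V,Z_a\rangle .$$

At a point where $Q$ attains its maximum, the left-hand side is nonpositive. Both sums on the right are nonnegative, so $\mathsf EZ_a=0$ there for every $a$. By (A.9), the maximum of $Q$ is zero. Hence $\nabla e\equiv0$. □

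*Proof of Theorem 4.2.* Part (i) follows from Theorem 3.2(a). In case (ii), $e$ is not constant, so $dm(\nabla e)\not\equiv0$ by Theorem 4.1. Since $S=0$, Theorem 3.2(b) gives order 2.

Under uniform design, both fits have $M_\kappa(x)=\rho\int K_\kappa(x'y)m(y)\,dy$. In case (iii) the coordinates of $m$ are spherical harmonics of a common degree $\ell$. By the Funk–Hecke formula, $M_\kappa=\rho\mu_\ell(\kappa)m$ for a scalar $\mu_\ell(\kappa)$, so $B_\kappa\equiv0$. The rates follow from Theorem 3.1. □

*Proof of Theorem 4.3.* For the Langevin kernel,

$$\mu_\ell(\kappa)=\mathcal I_{\ell+d/2-1}(\kappa)/\mathcal I_{d/2-1}(\kappa)>0,$$

where $\mathcal I$ denotes the modified Bessel function of the first kind. For an eigenmap and any fixed $\kappa$, therefore, $m_\kappa=m$ and $\|M_\kappa\|$ is a positive constant. Also $\Gamma$ is positive definite and does not depend on $x$. So (A.3) holds with $N\asymp n$, and $R_n(\kappa)=O(n^{-1})$.

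If $m$ is not an eigenmap, it has finite order by Theorem 4.2. There is then an $x$ with $B_\kappa(x)\ne0$ for all large $\kappa$. Now $B_\kappa(x)$ is a positive multiple of

$$\int\exp(\kappa x'y)P_xm(y)\,dy,$$

which is an entire function of $\kappa$. So it vanishes for only finitely many $\kappa>0$. For any other $\kappa$, we have $B_\kappa\ne0$ on a neighborhood of $x$. At each point of this neighborhood $\hat m\to m_\kappa\ne m$ almost surely, and Fatou's lemma completes the proof. □

*Proof of Theorem 5.1.* Part (i) follows from Theorems 3.1 and 3.2(a). Part (iv) holds because $G\equiv0$.

For (ii), sufficiency follows from Theorem 3.2(c). Conversely, suppose that $B_\kappa=o(\kappa^{-2})$ under every design. The uniform design gives $\tau\equiv0$ and $dm(\nabla e)\equiv0$. Theorem 3.2(b) then gives $S:H\equiv0$ under every design. Given $x$ and any symmetric matrix $S_*$, choose $f$ with $1/f(y(u))$ proportional to $1+u'S_*u/2$ near $u=0$. Then $S(x)=S_*$. Hence $H(x)=0$.

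For (iii), $dm$ is injective and $e>0$. By Theorem 3.2(c), it is enough to show that $\zeta\not\equiv0$ when $F$ is not constant. The first nonzero eigenvalue of $-\Delta$ is $D$, so $\int(\Delta F)^2\ge D\int\|\nabla F\|^2$. Integration by parts gives

$$\int\zeta'\nabla F=-\int(\Delta F)^2+\frac23(D-1)\int\|\nabla F\|^2-2\int\|\nabla F\|^4\le-\frac{D+2}3\int\|\nabla F\|^2<0 .\qquad\square$$

*Proof of Theorem 5.2.* The first, third and fourth rows follow from Theorems 4.2 and 5.1, together with the description of the harmonic self-maps of $\mathbb S^2$.

For the second row, let $m$ be rational, nonconstant and not rigid. Reflecting the response if necessary, we may take $m$ holomorphic, of degree $k\ge1$. Its conformal factor is $\lambda=(e/2)^{1/2}$. The function $e$ is real analytic. It is not constant, for otherwise $m$ would be an unbranched covering that scales all lengths equally, hence an isometry. So $\nabla e\ne0$ on a dense set.

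By Theorem 3.2(b), it suffices to derive a contradiction from the assumption

$$dm(\nabla e)+2\,S:H\equiv0 .$$

*Step 1: a line field.* On $U=\{e>0\}$ the map is a local conformal diffeomorphism, so

$$H(u,u)=dm\{2(u'\nabla\log\lambda)u-\|u\|^2\nabla\log\lambda\}.$$

Let $S_0$ be the trace-free part of $S$. Then $S:H=2\,dm(S_0\nabla\log\lambda)=dm(S_0\nabla e)/e$, and the assumption becomes

$$S_0\nabla e=-\lambda^2\nabla e\qquad\text{on }U. \tag{A.11}$$

By density and continuity, $S_0$ has eigenvalues $\pm\lambda^2$ throughout $U$. The eigenlines for $-\lambda^2$ form a smooth line field $\mathcal E$ on $U$, and $\nabla e$ lies in $\mathcal E$. Thus $e$ is constant along the curves orthogonal to $\mathcal E$. In particular, *$\lambda$ attains its maximum at infinitely many points.*

If $k=1$, then up to rotations of the two spheres $m(z)=cz$ with $c>1$. The factor $\lambda=c(1+|z|^2)/(1+c^2|z|^2)$ has a single maximum point, a contradiction. From now on $k\ge2$.

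*Step 2: two branch points.* The complement of $U$ is the finite set of branch points. In a local coordinate centered at one of them, $e$ is $|z|^{2j}$ times a smooth positive function, with $j\ge1$. So $\nabla e$ has an isolated zero of index 1 there, and $\mathcal E$ has index 1.

The indices of a line field with finitely many singularities on $\mathbb S^2$ sum to 2 (Hopf 1983). Hence there are exactly two branch points. By the Riemann–Hurwitz formula both have multiplicity $k$, and so their images are distinct. After Möbius changes of the two coordinates, $m(z)=z^k$.

In these coordinates the two round metrics are $4|dz|^2/Q_j(z)^2$, $j=1,2$, where

$$Q_j(z)=a_j+2\operatorname{Re}(\eta_jz)+a_j^*|z|^2,\qquad a_j,a_j^*>0,\qquad a_ja_j^*-|\eta_j|^2=1 .$$

Consequently $\lambda=k|z|^{k-1}Q_1(z)/Q_2(z^k)$.

*Step 3: rotational symmetry.* Let $\lambda_0=\max\lambda$, and write $z=r\exp(i\vartheta)$. The function

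$$kr^{k-1}Q_1(z)-\lambda_0Q_2(z^k)$$

is nonpositive, and vanishes exactly at the maximum points of $\lambda$. At such a point $r>0$ and the derivative in $\vartheta$ is zero, which gives

$$\operatorname{Im}\{\eta_1\exp(i\vartheta)\}=\lambda_0\operatorname{Im}\{\eta_2\exp(ik\vartheta)\}.$$

Suppose that $(\eta_1,\eta_2)\ne(0,0)$. As $k\ge2$, this equation has finitely many solutions $\vartheta$ modulo $2\pi$. On each corresponding ray, the function above is a polynomial in $r$ with constant term $-\lambda_0a_2\ne0$, so it has finitely many zeros. This contradicts Step 1. Hence $\eta_1=\eta_2=0$.

*Step 4: conclusion.* Put $z=a_1\exp(s+i\vartheta)$. The metric of the predictor sphere becomes $(ds^2+d\vartheta^2)/\cosh^2s$. For a constant $s_0$,

$$\lambda=k\chi_0(s)\cosh s,\qquad\chi_0(s):=1/\cosh(ks+s_0).$$

Since $\lambda$ depends only on $s$, the field $\mathcal E$ points in the $s$ direction. With $g=1/f$, the statement that $S_0$ has eigenvalue $-\lambda^2$ in this direction reads

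$$g_{ss}-g_{\vartheta\vartheta}+2\tanh s\;g_s=-2k^2\chi_0^2\,g .$$

Let $\chi(s)$ be $\cosh s$ times the average of $g$ over $\vartheta$. Then $\chi>0$, and

$$\chi''=(1-2k^2\chi_0^2)\chi,\qquad\text{whereas}\qquad\chi_0''=(k^2-2k^2\chi_0^2)\chi_0 .$$

Therefore

$$(\chi'\chi_0-\chi\chi_0')'=(1-k^2)\chi\chi_0 .$$

Now $\chi$ and $\chi'$ are $O(\exp|s|)$, while $\chi_0$ and $\chi_0'$ are $O(\exp(-k|s|))$. Since $k\ge2$, integration over the real line gives $(1-k^2)\int\chi\chi_0=0$. This is impossible. □

*Proof of Theorem 6.1.* Condition on the first $n$ observations, and put $\mathcal L_j=\int\|\hat m_j-m\|^2f$. For $i>n$ let

$$W_{ij}=\|Y_i-\hat m_j(X_i)\|^2-\|Y_i-m(X_i)\|^2=2Y_i'\{m(X_i)-\hat m_j(X_i)\}.$$

Then $|W_{ij}|\le4$, $EW_{ij}=\rho\mathcal L_j$ and $EW_{ij}^2\le4\mathcal L_j$. Take $s=\rho/8$. Since $\exp(y)\le1+y+y^2$ for $|y|\le1$,

$$E\exp(-sW_{ij})\le\exp(-s\rho\mathcal L_j/2).$$

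With $T_j=\sum_{i>n}W_{ij}$, independence gives $E\exp\{s(n\rho\mathcal L_j/2-T_j)\}\le1$. By Jensen's inequality,

$$E\max_j\left(\frac{n\rho}2\mathcal L_j-T_j-j\right)\le\frac1s\log\sum_{j\ge0}\exp(-sj)=:c_\rho .$$

The index $\hat\jmath$ minimizes $T_j+j$. So, for every $j$,

$$\frac{n\rho}2E\mathcal L_{\hat\jmath}\le E(T_j+j)+c_\rho=n\rho\mathcal L_j+j+c_\rho .$$

Averaging over the first $n$ observations proves the inequality, with $C_\rho=2c_\rho/\rho$.

If $B_\kappa=O(\kappa^{-r})$ with $r$ finite, choose $j$ with $2^j\asymp n^{2/(4r+d-1)}$ and apply Theorem 3.1(a). The term $j/n$ is then negligible. For order $\infty$, choose a large fixed $j$ and apply Theorem 3.1(b). □

## REFERENCES

Chang, T. (1986), "Spherical Regression," *The Annals of Statistics*, 14, 907–924.

Di Marzio, M., Panzera, A., and Taylor, C. C. (2014), "Nonparametric Regression for Spherical Data," *Journal of the American Statistical Association*, 109, 748–763.

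Downs, T. D. (2003), "Spherical Regression," *Biometrika*, 90, 655–668.

Eells, J., and Sampson, J. H. (1964), "Harmonic Mappings of Riemannian Manifolds," *American Journal of Mathematics*, 86, 109–160.

Eells, J., and Wood, J. C. (1976), "Restrictions on Harmonic Maps of Surfaces," *Topology*, 15, 263–266.

Gray, A., and Willmore, T. J. (1982), "Mean-Value Theorems for Riemannian Manifolds," *Proceedings of the Royal Society of Edinburgh*, Section A, 92, 343–364.

Györfi, L., Kohler, M., Krzyżak, A., and Walk, H. (2002), *A Distribution-Free Theory of Nonparametric Regression*, New York: Springer.

Hopf, H. (1983), *Differential Geometry in the Large*, Lecture Notes in Mathematics 1000, Berlin: Springer.

Im, C. J., and Jeon, J. M. (2026), "Local Fréchet Regression With Riemannian Predictors," arXiv:2607.24293.

Jost, J. (1994), "Equilibrium Maps Between Metric Spaces," *Calculus of Variations and Partial Differential Equations*, 2, 173–204.

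Lamm, T., Malchiodi, A., and Micallef, M. (2020), "Limits of α-Harmonic Maps," *Journal of Differential Geometry*, 116, 321–348.

Lin, L., St. Thomas, B., Zhu, H., and Dunson, D. B. (2017), "Extrinsic Local Regression on Manifold-Valued Data," *Journal of the American Statistical Association*, 112, 1261–1273.

Ou, Y.-L., Troutman, T., and Wilhelm, F. (2012), "Infinity-Harmonic Maps and Morphisms," *Differential Geometry and Its Applications*, 30, 164–178.

Ou, Y.-L., and Wilhelm, F. (2007), "Horizontally Homothetic Submersions and Nonnegative Curvature," *Indiana University Mathematics Journal*, 56, 243–261.

Petersen, A., and Müller, H.-G. (2019), "Fréchet Regression for Random Objects With Euclidean Predictors," *The Annals of Statistics*, 47, 691–719.

Ruuth, S. J., Merriman, B., Xin, J., and Osher, S. (2001), "Diffusion-Generated Motion by Mean Curvature for Filaments," *Journal of Nonlinear Science*, 11, 473–493.

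Steinke, F., Hein, M., and Schölkopf, B. (2010), "Nonparametric Regression Between General Riemannian Manifolds," *SIAM Journal on Imaging Sciences*, 3, 527–563.
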